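\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newenvironment{subproof}{\begin{proof}\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}}{\end{proof}}

\title{Short Hardness Proofs for Stable Course Allocation with Credits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\sc course allocation} problem of Rodr\'iguez and Manlove, courses carry credits, students have credit limits, and each side ranks the other. They showed that finding a maximum size stable matching is NP-hard under first-coalition, coalition and pair-size stability, even with a master list of students. Their proof uses four reductions. We replace these by one short reduction from satisfiability and a padding step. Hardness holds for all three notions with master lists on both sides, credits and credit limits at most two, upper quotas one and preference lists of length at most three. Padding lengthens the lists and gives their results on student-complete matchings under coalition and pair-size stability. We also give short proofs of their hardness results for first-coalition-stable matchings without master lists, and for maximum size pair-stable matchings with lower quotas and closures.
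\end{abstract}

\noindent
{\bf Keywords:} Course Allocation problem; credits; master list; stable matching; NP-hardness

\section{Introduction}
\label{sec:intro}

\subsection{Background and motivation}
A university that assigns students to courses must respect both the number of seats in each course and the number of credits that each student may take. If courses give some students priority over others, it is natural to ask for a \emph{stable} assignment. Rodr\'iguez and Manlove \cite{RM} studied four versions of this requirement: pair, first-coalition, coalition and pair-size stability. Under the last three, a student will not make a change that lowers her total number of credits.

When all courses rank the students by one master list, a stable matching exists under each definition. Under the last three, however, stable matchings can differ in size, and finding a largest one is NP-hard. This theorem is among the results that \cite{RM} identifies as central, and it takes up the largest part of that paper. It is established there as Theorems 5--8, through four reductions and ten lemmas.

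We give a short proof. Consider a student with credit limit $2$ who prefers a one-credit course to a two-credit course and finds nothing else acceptable. She stays with whichever of the two she is given, so her course can record a truth value. If such students head the master list, every satisfying assignment of a formula yields a stable matching that fills all courses. Conversely, the credit limits alone force a matching that fills all courses to encode a satisfying assignment. Since this direction does not use stability, one argument serves all three definitions.

\subsection{Related work}
With all upper quotas equal to $1$, the model is the {\sc hospitals/residents with sizes} problem of McDermid and Manlove \cite{MM}, courses playing the part of residents. They proved that deciding whether a pair-stable matching exists is NP-complete, and proposed the notion now called pair-size stability. The maximum size reductions in \cite{RM} start from stable marriage with ties and master lists \cite{IMS}, and from two problems on maximal matchings in subdivision graphs \cite{HK,MIIMM}.

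Balasundaram et al.\ \cite{BKLN} give two other hardness proofs for maximum size pair-size-stable matchings. The conference version has sizes at most $2$ and lists of length at most $4$, but no master lists. The revised version reduces from {\sc vertex cover}; it is presented as simpler than the proof in \cite{RM} and has master lists on both sides, but uses sizes up to $3$. Both results concern pair-size stability only. The same authors give another hardness proof for the existence of a first-coalition-stable matching, under restrictions incomparable with those of \cite{RM}. Hu and Plaxton \cite{HP} recently settled the problem left open in \cite{RM}, by proving that finding a coalition-stable matching under arbitrary preferences is NP-hard.

Our ingredients have precedents. Packing items of sizes $1$ and $2$ is hard even without preferences \cite{BM}. The encoding of a literal by a bin and of a clause by an item of size $1$ follows the hardness proof for graph balancing \cite{AJMOZ,EKS}, in which the two literals of a variable share an item of size $2$. The undecided student described above is an example in \cite[Section 4.2]{RM}, and the same effect simulates ties in \cite[Theorem 6]{RM}. One-credit dummy courses also appear there. Our contribution is to replace the shared item by this student and her two courses, which makes stability almost immediate.

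\subsection{Our contributions}
Our main result is Theorem \ref{thm:main}. It implies Theorems 5--8 and Corollary 1 of \cite{RM}, with all their restrictions. The only hardness result that its proof assumes is that of {\sc 3-sat}. For course-complete matchings it is also stronger than those theorems, since it imposes all their restrictions at once and bounds every preference list by $3$. Theorems \ref{thm:lq} and \ref{thm:find} reprove, at full strength, the other two NP-hardness theorems that are original to \cite{RM}. Table \ref{tab:results} gives the correspondence.

\begin{table}[ht]\small
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Result in \cite{RM} & Stability & Matching sought & Here \\
\hline
Theorem 5 & coalition & student- or course-complete & Theorem \ref{thm:main}(a),(b) \\
Theorem 6 & first-coalition, pair-size & course-complete & Theorem \ref{thm:main}(a) \\
Theorem 7 & first-coalition & course-complete & Theorem \ref{thm:main}(a) \\
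Corollary 1 & coalition & course-complete & Theorem \ref{thm:main}(a) \\
Theorem 8 & pair-size & student- or course-complete & Theorem \ref{thm:main}(a),(b) \\
\hline
Theorem 9 & pair, with closures & student-complete & Theorem \ref{thm:lq} \\
Theorem 4 & first-coalition & any & Theorem \ref{thm:find} \\
\hline
\end{tabular}
\caption{The results reproved in this paper. All our instances have credits and credit limits at most $2$, and all except those of Theorem \ref{thm:find} have master lists on both sides.}
\label{tab:results}
\end{table}

We do not reprove the polynomial-time results of \cite{RM} or its results on testing stability. We do note that one of the former, the existence of a pair-size-stable matching, can fail when excluded combinations of courses are allowed (Observation \ref{obs:excluded}).

\subsection{Structure of the paper}
Section \ref{sec:model} gives the definitions. Section \ref{sec:max} proves the main theorem and then treats lower quotas. Section \ref{sec:find} applies the main construction to the existence of stable matchings, and Section \ref{sec:conclusion} concludes.

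\section{Model}
\label{sec:model}
An instance of {\sc course allocation} ({\sc ca}) consists of students, courses and a set of \emph{acceptable} student--course pairs. Each student and each course has a strict preference list of its acceptable partners. A course $c$ has a positive integer number of \emph{credits} $O(c)$ and an \emph{upper quota} $q^+(c)$, and a student $s$ has a \emph{credit limit} $T(s)$. For a set $D$ of courses, write $O(D)=\sum_{c\in D}O(c)$. A \emph{master list} of students is a linear order on the students with which every course's list agrees. A master list of courses is defined in the same way. The model of \cite{RM} also permits downward-feasible constraints on the sets of courses that a student may take. We have none except in Observation \ref{obs:excluded}, so our hardness results hold whether or not they are permitted.

\begin{definition}
Let $M$ be a set of acceptable pairs, and let $C_M(s)$ be the set of courses that $s$ \emph{holds} in $M$. Then $M$ is a \emph{matching} if $O(C_M(s))\le T(s)$ for every student $s$ and every course $c$ has at most $q^+(c)$ students. Its \emph{size} is $\sum_s O(C_M(s))$. It is \emph{student-complete} if $O(C_M(s))=T(s)$ for every $s$, and \emph{course-complete} if every $c$ has exactly $q^+(c)$ students.
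\end{definition}

The next two definitions restate the four stability notions of \cite{RM} in a common form.

\begin{definition}
In a matching $M$, a course $c\notin C_M(s)$ on the list of $s$ is \emph{available} to $s$ if it has a free seat or prefers $s$ to one of its students. An \emph{exchange} for $s$ is a pair $(B,D)$, where $B$ is a non-empty set of courses available to $s$, $D\subseteq C_M(s)$, and $O((C_M(s)\setminus D)\cup B)\le T(s)$.
\end{definition}

\begin{definition}
An exchange $(B,D)$ for $s$ is
\begin{itemize}
\item \emph{pair-blocking} if $|B|=1$ and $s$ prefers the course in $B$ to every course in $D$;
\item \emph{first-blocking} if $O(B)\ge O(D)$ and $s$ prefers some course in $B$ to every course in $D$;
\item \emph{coalition-blocking} if $O(B)\ge O(D)$ and $s$ prefers every course in $B$ to every course in $D$;
\item \emph{size-blocking} if it is coalition-blocking and $|B|=1$.
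\end{itemize}
A matching with no exchange of the given kind is, respectively, \emph{pair-stable}, \emph{first-coalition-stable}, \emph{coalition-stable} or \emph{pair-size-stable}.
\end{definition}

It is immediate that first-coalition stability implies coalition stability, which implies pair-size stability. If all credit limits are at most $2$, then every exchange has $|B|,|D|\le2$. Stability can then be tested in polynomial time, so all the decision problems below belong to NP.

Call a CNF formula \emph{restricted} if every clause has two or three literals, every positive literal $x$ lies in at most two clauses, and every negative literal $\bar x$ lies in at most one. We recall the standard proof of the following fact.

\begin{proposition}[Tovey \cite{Tovey}]
Satisfiability of restricted formulas is NP-complete.
\end{proposition}
\begin{proof}
Take a formula with three literals per clause. If a variable has $k\ge2$ occurrences, replace them by new variables $x_1,\dots,x_k$, and force these to be equal by the clauses $\bar x_i\vee x_{i+1}$, with indices modulo $k$. Each $x_i$ now occurs twice with one sign and once with the other. Interchange $x_i$ and $\bar x_i$ whenever $\bar x_i$ occurs twice.
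\end{proof}

From now on $\varphi$ is a restricted formula with $n$ variables and $m$ clauses. Counting occurrences of literals gives $2m\le3n$.

\section{Finding a maximum size stable matching}
\label{sec:max}

\subsection{No lower quotas}

\begin{theorem}
\label{thm:main}
Consider {\sc ca} instances with master lists of both students and courses, in which every credit limit is at most $2$ and every course has one or two credits and upper quota $1$.
\begin{enumerate}
\item[(a)] For each of first-coalition, coalition and pair-size stability, it is NP-complete to decide whether a course-complete stable matching exists, even if all preference lists have length at most $3$.
\item[(b)] For each of coalition and pair-size stability, it is NP-complete to decide whether a student-complete stable matching exists, even on instances in which student-completeness and course-completeness coincide.
\end{enumerate}
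Hence, under each of the three definitions, finding a maximum size stable matching is NP-hard on the instances of part (a).
\end{theorem}

\begin{proof}
We build an instance $I$ from $\varphi$. There is a student $u_x$ for each variable $x$, a student $s_\ell$ and a course $d_\ell$ for each literal $\ell\in\{x,\bar x\}$, and a course $c_K$ for each clause $K$. All upper quotas are $1$. The master list of students begins with all the $u_x$. The master list of courses has the courses $d_{\bar x}$ first, then the courses $d_x$, and then the courses $c_K$. Both lists are otherwise arbitrary. Figure \ref{fig:main} gives the credits, credit limits and preference lists, each of which has length at most $3$. Note that $T(s_\ell)=O(d_\ell)$, and that $\ell$ lies in at most $T(s_\ell)$ clauses.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|}
\hline
$s$ & $T(s)$ & Preference list \\
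\hline
$u_x$ & 2 & $d_{\bar x}\succ d_x$ \\
$s_x$ & 2 & $d_x\succ[\,c_K : x\in K\,]$ \\
$s_{\bar x}$ & 1 & $d_{\bar x}\succ[\,c_K : \bar x\in K\,]$ \\
\hline
\end{tabular}
\qquad
\begin{tabular}{|c|c|l|}
\hline
$c$ & $O(c)$ & Preference list \\
\hline
$d_x$ & 2 & $u_x\succ s_x$ \\
$d_{\bar x}$ & 1 & $u_x\succ s_{\bar x}$ \\
$c_K$ & 1 & $[\,s_\ell : \ell\in K\,]$ \\
\hline
\end{tabular}
\caption{The instance $I$. Entries in square brackets are listed in master list order.}
\label{fig:main}
\end{figure}

\begin{lemma}
\label{lem:sound}
If $I$ has a course-complete matching, stable or not, then $\varphi$ is satisfiable.
\end{lemma}
\begin{subproof}
No student $u_x$ can hold both $d_x$ and $d_{\bar x}$, so some truth assignment makes $\ell$ true whenever $u_x$ holds $d_\ell$. Each course $c_K$ is held by some $s_\ell$ with $\ell\in K$. This student has no room for $d_\ell$, so $d_\ell$ is held by the other student on its list, namely $u_x$. Thus $\ell$ is true and $K$ is satisfied.
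\end{subproof}

\begin{lemma}
\label{lem:stable}
If $\varphi$ is satisfiable, then $I$ has a course-complete first-coalition-stable matching.
\end{lemma}
\begin{subproof}
Fix a satisfying assignment. For $\ell\in\{x,\bar x\}$, give $d_\ell$ to $u_x$ if $\ell$ is true and to $s_\ell$ if $\ell$ is false. Give each $c_K$ to the highest-ranked student $s_\ell$ such that $\ell\in K$ is true. Since $\ell$ lies in at most $T(s_\ell)$ clauses, this is a matching, and it is course-complete. No student has a first-blocking exchange:
\begin{itemize}
\item If $\ell$ is true, every course on the list of $s_\ell$ is held by her or by a higher-ranked student, so none is available to her.
\item If $\ell$ is false, $s_\ell$ uses all her credits on her first choice, and any exchange would drop it.
\item Student $u_x$ can only trade one of her two courses for the other. In one direction she loses a credit, and in the other she moves down her list.\qedhere
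\end{itemize}
\end{subproof}

A first-coalition-stable matching is also coalition-stable and pair-size-stable, so the two lemmas prove (a). The last sentence of the theorem follows, because a matching has size $\sum_c O(c)$ exactly when it is course-complete.

For (b) we pad $I$. Its credit limits sum to $5n$, and its courses have $3n+m\le5n$ credits in total. Obtain $J$ by adding $2n-m$ \emph{fillers}. These are one-credit courses with upper quota $1$, acceptable to all students and placed at the end of the master list of courses. A matching of $J$ is student-complete if and only if it has size $5n$, and hence if and only if it is course-complete. Deleting the fillers from such a matching leaves a course-complete matching of $I$, so that $\varphi$ is satisfiable by Lemma \ref{lem:sound}.

Conversely, suppose that $\varphi$ is satisfiable, and let $M$ be the matching of Lemma \ref{lem:stable}. Its students have $2n-m$ unused credits in total. In master list order, let each student take the best remaining fillers until she reaches her limit. This gives a student-complete matching $M'$ of $J$. Suppose that $s$ has a coalition-blocking exchange $(B,D)$ in $M'$. As $s$ is at her limit, $D$ is non-empty. Any filler that $s$ prefers to one of her courses was taken by her or by a higher-ranked student, so $B$ contains no filler. Removing the fillers from $D$ therefore gives a coalition-blocking exchange for $s$ in $M$, a contradiction. Thus $M'$ is coalition-stable, and so also pair-size-stable. This proves (b).
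\end{proof}

Neither part (b) nor \cite{RM} covers student-complete matchings under first-coalition stability. The reason is that this case is easy.

\begin{observation}
Given a master list of students and credit limits at most $2$, one can decide in polynomial time whether a student-complete first-coalition-stable matching exists.
\end{observation}
\begin{proof}
Let $M$ be such a matching, and let $A$ be the set of courses on the list of $s$ that are not filled by students ranked above $s$. Then $C_M(s)\subseteq A$, and all other courses in $A$ are available to $s$. So $C_M(s)$ is her lexicographically best subset of $A$ with exactly $T(s)$ credits, since a better subset $Y$ would give the first-blocking exchange $(Y\setminus C_M(s),\,C_M(s)\setminus Y)$. This determines $M$ one student at a time, by inspecting sets of at most two courses. If the process succeeds, test the resulting matching for stability.
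\end{proof}

\subsection{With lower quotas}
Now let each course $c$ also have a \emph{lower quota} $q^-(c)$. In the model without closures, $c$ must have at least $q^-(c)$ students. In the model with closures, $c$ may instead be \emph{closed} if $q^-(c)>0$, in which case it has no students and is available to nobody.

Theorem \ref{thm:main}(a) gives Observations 4 and 5 of \cite{RM} at once. For each of its three stability notions, setting all lower quotas to $1$ shows that finding a stable matching without closures is NP-hard. Setting them to $0$ shows that finding a maximum size stable matching with closures is NP-hard. For pair stability with closures, we use an instance in which stability holds automatically.

\begin{theorem}
\label{thm:lq}
With lower quotas and closures, it is NP-complete to decide whether a student-complete pair-stable matching exists, even if there are master lists of both students and courses, every credit limit is $2$, and every course has one or two credits and lower quota $1$ or $2$. Hence finding a maximum size pair-stable matching is NP-hard in this model.
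\end{theorem}
\begin{proof}
Create a student $v_x$ for each variable $x$ and a student $v_K$ for each clause $K$, all with credit limit $2$. For each occurrence of a literal $\ell\in\{x,\bar x\}$ in a clause $K$, create a course $c_{\ell,K}$ acceptable to $v_x$ and $v_K$. It has one credit if $\ell=x$ and two if $\ell=\bar x$. Add two \emph{private} one-credit courses for each $v_x$ and one for each $v_K$, each acceptable only to its owner. Set both quotas of every course to the length of its list, and order all lists by arbitrary master lists. An open course contains every student on its list. So no course is ever available to anyone, and every matching that respects the quotas is pair-stable.

In a student-complete matching each $v_K$ holds some $c_{\ell,K}$, because her private course has only one credit. The corresponding $v_x$ then holds it too. She has no room for courses of both $x$ and $\bar x$, so these literals $\ell$ can all be made true, and $\varphi$ is satisfiable.

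Conversely, given a satisfying assignment, open one course $c_{\ell,K}$ with $\ell$ true for each clause $K$. Each $v_K$ then has one or two credits, and each $v_x$ has at most two. Opening private courses brings every student to exactly two.
\end{proof}

\section{Finding a stable matching}
\label{sec:find}
Without a master list, a first-coalition-stable matching need not exist. The example in \cite{RM}, taken from \cite{MM}, has two students and three courses. Following the usual method \cite{MM,HP}, we attach an unstable instance to each clause. Lemmas \ref{lem:sound} and \ref{lem:stable} do the rest, so we do not need the hardness theorem of \cite{MM}, on which the proof in \cite{RM} depends.

\begin{theorem}
\label{thm:find}
It is NP-complete to decide whether a first-coalition-stable matching exists, even if every credit limit is at most $2$, every course has one or two credits and upper quota $1$, and all preference lists have length at most $4$.
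\end{theorem}
\begin{proof}
Start with the instance $I$ of Figure \ref{fig:main}. For each clause $K$, add a separate copy of the students and courses in Figure \ref{fig:clause}, and append its student $t$ to the list of $c_K$.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|}
\hline
$s$ & $T(s)$ & Preference list \\
\hline
$t$ & 1 & $c_K\succ e_1$ \\
$y$ & 2 & $e_1\succ e_3\succ e_2$ \\
$z$ & 1 & $e_2\succ e_1$ \\
\hline
\end{tabular}
\qquad
\begin{tabular}{|c|c|l|}
\hline
$c$ & $O(c)$ & Preference list \\
\hline
$e_1$ & 1 & $t\succ z\succ y$ \\
$e_2$ & 1 & $y\succ z$ \\
$e_3$ & 2 & $y$ \\
\hline
\end{tabular}
\caption{The students and courses added for clause $K$. All upper quotas are $1$. Deleting $t$ gives the example of \cite{MM,RM}.}
\label{fig:clause}
\end{figure}

If $\varphi$ is satisfiable, add $(t,e_1)$, $(y,e_3)$ and $(z,e_2)$, in every copy, to the matching of Lemma \ref{lem:stable}. The students of $I$ have no new exchanges. Each new student uses all her credits on one course, and no better course is available to her. So the matching is first-coalition-stable.

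Conversely, let $M$ be first-coalition-stable. Each $d_\ell$ is filled, as otherwise $s_\ell$ would drop everything for it. Suppose that some $c_K$ is not held by a student of $I$. Then $t$ holds it, as otherwise she would drop everything for it. So $t$ does not hold $e_1$, and $z$ must be matched, as otherwise she would take $e_1$. There are two cases.
\begin{itemize}
\item If $z$ holds $e_2$, then $y$ holds $\emptyset$, $\{e_1\}$ or $\{e_3\}$. In each case, moving to $\{e_1,e_2\}$ is a first-blocking exchange for $y$.
\item If $z$ holds $e_1$, then $y$ holds $e_2$, as otherwise $z$ would move to it. Now $(\{e_3\},\{e_2\})$ is a first-blocking exchange for $y$.
\end{itemize}
Both cases are impossible. So $M$ restricts to a course-complete matching of $I$, and $\varphi$ is satisfiable by Lemma \ref{lem:sound}.
\end{proof}

Theorem 2 of \cite{RM} states that a pair-size-stable matching always exists, also in the presence of downward-feasible constraints. Such constraints give each student a family of feasible sets of courses, closed under taking subsets. Matchings must use feasible sets, and an exchange must lead to one. The theorem holds when there are no such constraints, but the same small example shows that it fails when they are present.

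\begin{observation}
\label{obs:excluded}
With downward-feasible constraints, a pair-size-stable feasible matching need not exist, even if every course has one credit.
\end{observation}
\begin{proof}
Take Figure \ref{fig:clause} without $t$, set $O(e_3)=1$, and forbid $y$ to combine $e_3$ with $e_1$ or with $e_2$. If $z$ is unmatched, she blocks with $e_1$. If $z$ holds $e_2$, then $y$ blocks by adding $e_2$ if she holds $e_1$, and otherwise by taking $e_1$ in place of whatever she holds. If $z$ holds $e_1$, then either $z$ blocks by moving to $e_2$, or $y$ holds $e_2$ alone and blocks by trading it for $e_3$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
One gadget, with three students and two courses per variable, shows that finding a maximum size first-coalition-stable, coalition-stable or pair-size-stable matching is NP-hard in the presence of master lists. The difficulty comes from the credit limits: in our instance, if any matching fills all courses, then a first-coalition-stable one does.

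The padding step uses long preference lists, so Theorem \ref{thm:main}(b), like the results that it replaces, places no bound on list length. We have not determined the least bound for which it remains true, or whether the bound $3$ in Theorem \ref{thm:main}(a) can be lowered on one side.

\begin{thebibliography}{99}

\bibitem{AJMOZ}
Y.~Asahiro, J.~Jansson, E.~Miyano, H.~Ono and K.~Zenmyo.
Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree.
\emph{Journal of Combinatorial Optimization}, 22(1):78--96, 2011.

\bibitem{BKLN}
H.~Balasundaram, J.~B. Krishnashree, G.~Limaye and M.~Nasre.
Stability notions for hospital residents with sizes.
In \emph{Proceedings of FSTTCS 2025}, LIPIcs 360, pages 11:1--11:18, 2025.
Revised version: arXiv:2506.03638.

\bibitem{BM}
P.~Bir\'o and E.~McDermid.
Matching with sizes (or scheduling with processing set restrictions).
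\emph{Discrete Applied Mathematics}, 164:61--67, 2014.

\bibitem{EKS}
T.~Ebenlendr, M.~Kr\v{c}\'al and J.~Sgall.
Graph balancing: a special case of scheduling unrelated parallel machines.
\emph{Algorithmica}, 68(1):62--80, 2014.

\bibitem{HK}
J.~D. Horton and K.~Kilakos.
Minimum edge dominating sets.
\emph{SIAM Journal on Discrete Mathematics}, 6(3):375--387, 1993.

\bibitem{HP}
Z.~Hu and C.~G. Plaxton.
Hospitals/Residents with inseparable couples: finding a coalition-stable assignment is NP-hard.
arXiv:2607.18634, 2026.

\bibitem{IMS}
R.~W. Irving, D.~F. Manlove and S.~Scott.
The stable marriage problem with master preference lists.
\emph{Discrete Applied Mathematics}, 156(15):2959--2977, 2008.

\bibitem{MIIMM}
D.~F. Manlove, R.~W. Irving, K.~Iwama, S.~Miyazaki and Y.~Morita.
Hard variants of stable marriage.
\emph{Theoretical Computer Science}, 276(1--2):261--279, 2002.

\bibitem{MM}
E.~J. McDermid and D.~F. Manlove.
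Keeping partners together: algorithmic results for the hospitals/residents problem with couples.
\emph{Journal of Combinatorial Optimization}, 19(3):279--303, 2010.

\bibitem{RM}
J.~Rodr\'iguez and D.~Manlove.
Course allocation with credits via stable matching.
arXiv:2505.21229, 2025. Preliminary version in \emph{Proceedings of SAGT 2025}, LNCS 15953, pages 286--303. Theorem numbers refer to the full arXiv version.

\bibitem{Tovey}
C.~A. Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\end{thebibliography}

\end{document}
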